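\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algo}{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ads}{\textsf{ADS}}
\newcommand{\adsfp}{\textsf{ADS-FP}}
\newcommand{\mads}{\textsf{MADS}}
\newcommand{\sdds}{\textsf{SDDS}}
\newcommand{\lift}{\mathtt{lift}}
\newcommand{\fb}{f_{\mathrm{best}}}
\newcommand{\eps}{\varepsilon}

\title{Adaptive direct search with doubly exponential convergence\\ on continuous subanalytic problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
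\maketitle

\begin{abstract}
Adaptive Direct Search (\ads) is a framework for blackbox optimization that uses neither a mesh nor a sufficient decrease condition. Under the standard update rules, and apart from exceptional cases, each of these two devices limits direct search to linear convergence.

This work shows how much is gained by removing them. A deterministic instance of \ads{} is constructed that reaches a feasible point within $\eps$ of the globally optimal value in $O(\log\log(1/\eps))$ exact evaluations. It suffices that the objective and constraint functions be continuous and subanalytic near a global minimizer, and that this minimizer be a limit of strictly feasible points. The accuracy dependence of Newton's method is thus obtained without derivatives, smoothness, Lipschitz continuity, convexity or nondegeneracy. The constants depend on the problem and are far too large for practical use. No deterministic method improves on the order $\log\log(1/\eps)$, and none retains it if logarithmic singularities or active yes/no constraints are allowed.
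\end{abstract}

\noindent\textbf{Keywords.} Derivative-free optimization; Blackbox optimization; Adaptive direct search; Superlinear convergence; Subanalytic functions.

\smallskip
\noindent\textbf{AMS subject classifications.} 90C30, 90C56, 90C60, 32B20.

\section{Introduction}

Many design problems in science and engineering take the form
\begin{equation}\label{eq:pb}
 \min_{x\in\Omega} f(x),\qquad \Omega=\{x\in\R^n: c(x)\le 0\},
\end{equation}
where $f,c:\R^n\to\R\cup\{\infty\}$ are computed by a simulation. One \emph{evaluation} at $x$ returns the two numbers $f(x)$ and $c(x)$. Several constraints are merged by taking their maximum, a failed simulation or a violated bound is reported as $c(x)=\infty$, and $c\equiv-1$ describes an unconstrained problem. A point $x^0\in\Omega$ with $f(x^0)<\infty$ is given, and $f^*=\inf_\Omega f$.

Directional Direct Search (DDS) methods are designed for such problems when $f$ and $c$ may be nonsmooth. Mesh Adaptive Direct Search (\mads)~\cite{AuDe} keeps its trial points on a mesh, and Sufficient Decrease Direct Search (\sdds)~\cite{KoLeTo} rejects small improvements. Audet, Denorme, Diouane, Le~Digabel and Tribes~\cite{ADS,ADSPB} recently proposed Adaptive Direct Search (\ads), which needs neither device. One of their motivations is that an accurate model prediction is spoiled when it is rounded to a mesh. They prove that \ads{} keeps the stationarity guarantees of \mads{}, and they observe numerically that it makes better use of quadratic models. They give no convergence rate.

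This raises the question of how fast a DDS method can be, on nonsmooth problems, once it may accept any prediction. The classical rates for direct search concern smooth functions, and are linear under strong convexity~\cite{DoVi}. Superlinear convergence from function values is well known at a smooth minimizer with positive definite Hessian~\cite{DoGr,Mi}. Nonsmooth superlinear methods use more information and some regularity. The $\mathcal{VU}$-algorithm~\cite{MiSa} uses subgradients of a structured convex function, and its derivative-free version~\cite{HaPlSa} addresses convex finite-max functions. Lewis and Wylie~\cite{LeWy} use first and second derivatives at a nondegenerate minimizer of a finite-max function. Gebken and Ulbrich~\cite{GeUl} use higher derivatives of lower-$\mathcal C^2$ functions with polynomial growth. The closest works in spirit rely on tame geometry. Bolte, Daniilidis and Lewis~\cite{BoDaLe} show that a nonsmooth Newton method has order greater than one at nonsingular zeros of Lipschitz subanalytic maps. Charisopoulos and Davis~\cite{ChDa} obtain superlinear convergence for sharp semismooth functions, from subgradients and the optimal value.

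This paper shows that, for subanalytic problems, function values suffice and no regularity of the minimizer is needed. It constructs a deterministic instance of \ads{} with a \emph{fractional power} search step, denoted by \adsfp. Suppose that $f$ and $c$ are continuous and subanalytic near a global minimizer that is a limit of points with $c<0$. Theorem~\ref{th:main} states that, in exact arithmetic, \adsfp{} finds $x\in\Omega$ with $f(x)-f^*\le\eps$ in
\[
 O\bigl(\log\log(1/\eps)\bigr)
\]
evaluations. The functions need not be Lipschitz, the minimizer may be degenerate or nonisolated, and the algorithm is given no information on their structure. The result is asymptotic, with very large problem-dependent constants. Theorem~\ref{th:lower} shows that the order $\log\log(1/\eps)$ is optimal for deterministic methods, and that it does not extend to all functions definable in o-minimal structures.

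Several ingredients are borrowed. Fitting fractional power series near a singular point is the endgame of Morgan, Sommese and Wampler~\cite{MoSoWa} in homotopy continuation. Minimizing one variable at a time is the classical nested scheme~\cite{StSe}, and the constraint is treated by an improvement function~\cite{SaSo}. Unknown discrete data are handled by interleaving and enumeration, following Levin~\cite{Le} and Gold~\cite{Go}. The new ingredient is Lemma~\ref{lem:lift}, which eliminates a variable while multiplying the cost of a superlinear step by only a constant, even when the inner problems degenerate as the solution is approached.

Section~\ref{sec:dds} describes the limits of existing DDS methods and the class of problems. Section~\ref{sec:algo} presents \adsfp, Section~\ref{sec:analysis} proves its rate, and Section~\ref{sec:lower} gives the lower bounds. Throughout, $\|\cdot\|$ is the $\ell_\infty$-norm.

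\section{Convergence rates of DDS methods}\label{sec:dds}

The methods below compare trial points through the extreme barrier function $f_\Omega$, equal to $f$ on $\Omega$ and to $\infty$ elsewhere. The incumbent solution at the start of iteration $k$ is $x^k$.

\subsection{Limitations of the mesh and of sufficient decrease}

The trial points of iteration $k$ of \mads{} lie in $x^k+\delta^kG\Z^n$, where $G$ is a fixed invertible matrix. The ratio $\delta^{k+1}/\delta^k$ is taken from a fixed finite set of rational numbers~\cite{AuDe}. With \sdds, the incumbent changes only if $f$ decreases by more than $\rho(\alpha^k)$. The standard choices are $\rho(\alpha)=\gamma\alpha^q$ and $\alpha^{k+1}\ge\tau\alpha^k$, with $\gamma>0$, $q>1$ and $\tau\in(0,1)$. The next observation holds for every search step.

\begin{proposition}\label{prop:linear}
Consider \mads{} and \sdds{} with the above rules.
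\begin{enumerate}
\item[(i)] Let $Q$ be a common denominator of the ratios allowed in \mads. For almost every $x^*\in\R^n$, and whatever the objective function, $\|x^k-x^*\|\ge(2Q)^{-k}$ for all large $k$.
\item[(ii)] Unless some incumbent of \sdds{} is exactly optimal, $f(x^k)-f^*>\gamma(\tau^k\alpha^0)^q$ for infinitely many $k$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) By induction, $x^k$ belongs to the lattice $x^0+\delta^0Q^{-k}G\Z^n$. In a fixed ball, the points within $(2Q)^{-k}$ of this lattice form a set of volume $O(2^{-kn})$. The Borel--Cantelli lemma gives the claim.

(ii) The inequality holds at every iteration that changes the incumbent. If there are finitely many such iterations, then $f(x^k)-f^*$ is eventually a positive constant.
\end{proof}

For example, \mads{} needs a number of iterations of order at least $\log(1/\eps)$ on $f(x)=\|x-x^*\|_2^2$, for almost every $x^*$.

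\subsection{Adaptive direct search}

An iteration of \ads{}~\cite[Algorithm~1]{ADS} begins with a search step, which evaluates finitely many arbitrary points. A search point that improves on $x^k$ is a success if it lies in the \emph{punctured space}, that is, far enough from all visited points. An improving point outside that space is called \emph{reframing}. It becomes the center of the poll step, and it is the next incumbent unless the poll finds a better point. Therefore
\begin{equation}\label{eq:best}
 f(x^k)=\min\{f_\Omega(x): x \text{ was evaluated before iteration } k\}.
\end{equation}
This property and the free placement of search points are the only features of \ads{} used below.

\subsection{Subanalytic problems}

In this paper, \emph{subanalytic} means globally subanalytic~\cite{DrMi}. The subanalytic sets are generated from the semialgebraic sets, and from the graphs of analytic functions restricted to compact boxes inside their domains, by finite unions, complements, products and projections. A map is subanalytic when its graph is. Two standard facts are used. Any set or map defined from subanalytic ones by a formula with quantifiers over real variables is subanalytic, which covers compositions, suprema and limits. A subanalytic subset of $\R$ is a finite union of points and intervals.

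\begin{assumption}\label{asm}
There is a compact box $B\subset\R^n$ with rational vertices on which $f$ and $c$ are finite, continuous and subanalytic, and such that
\[
 \inf\{f(x): x\in B,\ c(x)<0\}=f^*.
\]
\end{assumption}

The box is not known to the algorithm, and no regularity is assumed outside it. The assumption holds if $f$ and $c$ are continuous and subanalytic near a global minimizer that is a limit of points with $c<0$. It covers functions assembled from analytic ones by maxima, absolute values and positive rational powers. It also covers the eigenvalues of a symmetric matrix and the spectral abscissa of a general matrix with analytic entries, as well as worst-case values of an analytic function over a compact box of scenarios.

A \emph{subanalytic family} is a collection of problems, indexed by $\lambda$ in a subanalytic set, that satisfy Assumption~\ref{asm} with the same box $B$, and for which $f_\lambda(x)$ and $c_\lambda(x)$ are subanalytic in $(\lambda,x)$ for $x\in B$. A single problem is a special case.

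\section{A fractional power search step for \ads}\label{sec:algo}

This section describes the algorithm. All proofs are deferred to Section~\ref{sec:analysis}.

\subsection{A Newton step without smoothness}

Let $a$ minimize a function $\varphi$ of one variable, and suppose that $\varphi(a\pm u)=\varphi(a)+b^\pm u^q+\cdots$ for small $u>0$, with $q>0$ and $b^++b^->0$. Seen from an approximation $\hat a=a+\xi$, and for $u$ much larger than $|\xi|$, this expansion reads
\[
 \varphi(\hat a\pm u)=\varphi(a)\pm q\,b^\pm\xi\,u^{q-1}+b^\pm u^q+\cdots.
\]
The error $\xi$ may then be estimated as the difference between the two coefficients of $u^{q-1}$, divided by $q$ times the sum of the two coefficients of $u^q$. For a smooth function with $q=2$, this is Newton's step. For $q=1$, it intersects the two tangent lines at a kink.

In several variables, $\varphi(s)$ is the optimal value of an inner problem with parameter $s$. Solving each inner problem from scratch would multiply the logarithmic factors. Moreover, the region in which a fast inner method works may shrink to a point as $s\to a$. Both difficulties are resolved by storing, along with $\hat a$, a fractional power expansion of all the data needed by the inner method. The inner problems are then sampled at a distance from $\hat a$ that is much larger than the current error, where this expansion provides valid starting points.

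\subsection{Refiners and their lifting}

\begin{definition}\label{def:ref}
Let $T$ be a subanalytic set and let $W:T\to\R^m$ be subanalytic. A subanalytic map $R:T\times\R^m\times(0,1)\to\R^m$ \emph{refines} $W$ if, for every $t\in T$, there is $r\in(0,1]$ such that
\begin{equation}\label{eq:ref}
 \|w-W(t)\|\le\eta<r\quad\Longrightarrow\quad\|R(t,w,\eta)-W(t)\|\le\eta^{3/2}.
\end{equation}
The largest such $r$ is the \emph{radius} $r(t)$, and $\eta$ is the \emph{accuracy} of the call.
\end{definition}

The radius is a positive subanalytic function of $t$. No uniform lower bound on it is required.

Algorithm~\ref{alg:lift} takes a map $R$ with parameter $(t,s)\in T\times\R$ and a positive integer $p$, and produces a map $\lift_p(R)$ with parameter $t\in T$. Its input and output vectors consist of a scalar and of $2(2p^2+1)$ blocks in $\R^m$. By convention, their coordinates are ordered so that the block with sign $+$ and index $0$ comes first. Every step is carried out for both signs.

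\begin{algo}[The map $\lift_p(R)$]\label{alg:lift}\leavevmode

\noindent\textbf{Input:} $t\in T$, $w=\bigl(\hat a,(\hat b^\pm_\ell)_{|\ell|\le p^2}\bigr)$ and $\eta\in(0,1)$.

\noindent Set $h=\eta^{1/(12p)}$, and $u_j=j^ph$ for $j=1,\dots,23p^2+1$.
\begin{enumerate}
\item \textbf{Prediction step.} For each $j$, set $w_j^\pm\gets\sum_{|\ell|\le p^2}\hat b^\pm_\ell\,u_j^{\ell/p}$.
\item \textbf{Correction step.} For each $j$, and for $i=0,1,\dots,7$ in turn, set
\[
 w_j^\pm\gets R\bigl((t,\hat a\pm u_j),\ w_j^\pm,\ h^{p(3/2)^i}\bigr).
\]
\item \textbf{Interpolation step.} Find the vectors $\hat\beta^\pm_\ell\in\R^m$ such that
\[
 \sum_{\ell=-2p^2}^{21p^2}\hat\beta^\pm_\ell\,u_j^{\ell/p}=w_j^\pm\quad\text{for every }j,
\]
and let $\gamma^\pm_\ell$ be the first coordinate of $\hat\beta^\pm_\ell$.
\item \textbf{Newton step.} Let $\hat\kappa$ be the least $\ell\in\{1,\dots,p^2\}$ with $\gamma_\ell^++\gamma_\ell^->h$, and set
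\[
 \hat\xi=\frac{p}{\hat\kappa}\cdot\frac{\gamma^+_{\hat\kappa-p}-\gamma^-_{\hat\kappa-p}}{\gamma^+_{\hat\kappa}+\gamma^-_{\hat\kappa}}.
\]
If there is no such $\ell$, set $\hat\xi=0$.
\end{enumerate}
\textbf{Output:} the scalar $\hat a-\hat\xi$ and the blocks $\hat\beta^\pm_\ell\mp\hat\xi\,(1+\ell/p)\,\hat\beta^\pm_{\ell+p}$ for $|\ell|\le p^2$.
\end{algo}

Since $u_j^{\ell/p}=j^\ell h^{\ell/p}$, the system in Step~3 is a rescaled Vandermonde system and has a unique solution. One call to $\lift_p(R)$ makes $16(23p^2+1)$ calls to $R$.

\subsection{Eliminating the variables}\label{sec:elim}

Let $B$ be any compact box and let $\pi$ be the Euclidean projection onto it. For a target value $y\in\R$ and $x\in\R^n$, define
\begin{equation}\label{eq:F}
 F(y,x)=\max\{f(\pi x)-y,\ c(\pi x)\}+\|x-\pi x\|_1 .
\end{equation}
One value of $F$ costs one evaluation. So that the algorithm is defined for every box, $F(y,x)$ is replaced by $0$ when it is infinite.

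A \emph{type} is a list $\mathbf p=(p_0,\dots,p_n)$ of positive integers. Given a box and a type, set
\[
 R_n\bigl((y,x),w,\eta\bigr)=\bigl(F(y,x),x\bigr)\in\R^{n+1},\qquad
 R_{i-1}=\lift_{p_i}(R_i)\quad\text{for } i=n,\dots,1 .
\]
The parameter of $R_i$ is $(y,x_1,\dots,x_i)$. Let $\tilde R$ be obtained from $R_0$ by adding a new first coordinate, which is ignored in the input and which, in the output, is the absolute value of the first coordinate returned by $R_0$. Finally, set
\[
 R^*=\lift_{p_0}(\tilde R).
\]
This map has no parameter left and is written $R^*(w,\eta)$. One call to it uses
\[
 N_{\mathbf p}=\prod_{i=0}^n16\,(23p_i^2+1)
\]
evaluations, whatever the value of $\eta$. In a vector returned by $\tilde R$, the coordinates $3,\dots,n+2$ represent a point of $\R^n$. For an input $w$ of $R^*$, let $\tilde x(w,\eta)$ consist of these coordinates of
\[
 \sum_{|\ell|\le p_0^2}\hat b^+_\ell\,h^{\ell/p_0},\qquad h=\eta^{1/(12p_0)} .
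\]
The point $\pi\tilde x(w,\eta)$ is called the \emph{candidate}.

\subsection{The \adsfp{} algorithm}

A suitable type, box and starting vector are not known in advance. The search step therefore interleaves one \emph{track} per type. A \emph{seed} for a type is a triple $(B,w,\eta)$ formed by a box with rational vertices, a rational input vector for $R^*$, and a rational $\eta\in(0,1)$. An enumeration of the types, and of the seeds of each type, is fixed once and for all. Below, $\fb$ is the least value of $f_\Omega$ found so far by any track or poll step.

\begin{algo}[The track of type $\mathbf p$]\label{alg:track}\leavevmode
\begin{enumerate}
\item \textbf{Initialization.} Take the next seed $(B,w,\eta)$. Set $i\gets0$ and $L\gets-\infty$.
\item \textbf{Candidate step.} Evaluate the candidate $\pi\tilde x(w,\eta)$.
\item \textbf{Test step.} Set $L\gets\max\{L,\ \fb-2^{-(3/2)^i}\}$. If $\fb<L$, go to Step~1.
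\item \textbf{Refinement step.} Set $w\gets R^*(w,\eta)$, $\eta\gets\eta^{3/2}$ and $i\gets i+1$. Go to Step~2.
\end{enumerate}
\end{algo}

The number $L$ is a lower bound on $f^*$ claimed by the current seed. The seed is abandoned when an evaluated point contradicts this claim.

\begin{definition}
Let track $0$ enumerate the points of $\Q^n$, and let track $\nu\ge1$ run Algorithm~\ref{alg:track} for the $\nu$-th type. \adsfp{} is \ads{} with the following search step. At iteration $k$, write $k+1$ as an odd multiple of $2^\nu$, and take as the only search point the next point that track $\nu$ asks to evaluate. The poll step may use any deterministic rule with at most $2n$ directions.
\end{definition}

An iteration costs at most $2n+1$ evaluations, and track $\nu$ is served once every $2^{\nu+1}$ iterations. Since \adsfp{} is an instance of \ads, the stationarity results of~\cite{ADS} apply to it under their own hypotheses, whether or not Assumption~\ref{asm} holds.

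\section{Theoretical analysis of \adsfp}\label{sec:analysis}

The analysis first shows that lifting preserves the refinement property. It then deduces local convergence for a suitable type, and finally removes the need to know the type and the seed.

\subsection{Analysis of the lifting}

The preparation theorem of Parusi\'nski~\cite{Pa} and Lion and Rolin~\cite{LiRo} is used in the following form. The domain of a subanalytic function $g(t,u)$, where $u$ is a single variable, has a finite partition into subanalytic sets $A$ of two kinds. Either $A$ contains at most one point for each $t$, or, on $A$,
\begin{equation}\label{eq:prep}
 g(t,u)=g_0(t)\,|u-\theta(t)|^{q}\;U\bigl(\psi(t),\ g_1(t)|u-\theta(t)|^{1/d},\ g_2(t)|u-\theta(t)|^{-1/d}\bigr).
\end{equation}
Here $q$ is rational, $d$ is a positive integer, the maps $g_0,g_1,g_2,\theta,\psi$ are subanalytic, and $u\ne\theta(t)$ on $A$. The argument of $U$ ranges over a bounded set, and $U$ is analytic near the closure of that set. The next lemma is a standard consequence.

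\begin{lemma}\label{lem:puiseux}
Let $g:T\times(0,\infty)\to\R$ be subanalytic. There is a positive integer $\bar p$ such that, for every positive multiple $p$ of $\bar p$ and every $t\in T$,
\[
 g(t,u)=\sum_{\ell>-p^2}b_\ell(t)\,u^{\ell/p}
\]
for all small $u>0$, with a convergent series. The functions $b_\ell$ are subanalytic. In particular, $g(t,u)=o(u^{-p})$ as $u\searrow0$, for each fixed $t$.
\end{lemma}

\begin{proof}
Fix $t$. For all small $u>0$, the point $(t,u)$ lies in a single set of the partition, on which~\eqref{eq:prep} holds. If $\theta(t)\ne0$, the right-hand side of~\eqref{eq:prep} is analytic at $u=0$. If $\theta(t)=0$, boundedness forces $g_2(t)=0$, and the right-hand side is $u^q$ times an analytic function of $u^{1/d}$. Only finitely many pairs $(q,d)$ occur. It suffices to take for $\bar p$ a common multiple of all the $d$ and all the denominators of the $q$ that exceeds every $|q|$. The coefficients are obtained from $g$ by successive limits, and so they are subanalytic.
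\end{proof}

The next lemma is the core of the paper. Coefficients with index $\ell\le-p^2$ are taken to be zero.

\begin{lemma}\label{lem:lift}
Let $R$ refine $W:T\times\R\to\R^m$, and let $\varphi$ be the first coordinate of $W$. Assume that, for every $t\in T$, the function $\varphi(t,\cdot)$ is continuous and has a smallest global minimizer $a(t)$. Then there is a positive integer $\bar p$ such that, for every positive multiple $p$ of $\bar p$, there are expansions
\begin{equation}\label{eq:exp}
 W(t,a(t)\pm u)=\sum_{\ell>-p^2}b^\pm_\ell(t)\,u^{\ell/p}\qquad\text{for small }u>0,
\end{equation}
and $\lift_p(R)$ refines the map $W^\uparrow(t)=\bigl(a(t),(b^\pm_\ell(t))_{|\ell|\le p^2}\bigr)$.
\end{lemma}

\begin{proof}
The function $a$ and the radius $r$ of $R$ are subanalytic. Apply Lemma~\ref{lem:puiseux} to the coordinates of $W(t,a(t)\pm u)$ and to the functions
\begin{equation}\label{eq:aux}
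 \frac1{r(t,a(t)\pm u)}\qquad\text{and}\qquad\frac1{\varphi(t,a(t)-u)-\varphi(t,a(t))}.
\end{equation}
The last one is well defined because $a(t)$ is the smallest minimizer. Let $\bar p$ be a common multiple of the resulting integers, and let $p$ be a multiple of $\bar p$. Then~\eqref{eq:exp} holds, $W^\uparrow$ is subanalytic, and the functions~\eqref{eq:aux} are $o(u^{-p})$. The map $\lift_p(R)$ is subanalytic, as it combines a fixed number of calls to $R$ with semialgebraic operations.

It remains to verify~\eqref{eq:ref}. Fix $t$, omit it from the notation, and write $W^\pm(u)=W(t,a\pm u)$. Consider an input with $\|w-W^\uparrow\|\le\eta=h^{12p}$, and let $\xi=\hat a-a$, so that $|\xi|\le\eta$. The symbols $O$ and $o$ refer to $h\to0$. They may depend on $t$ and $p$, but are uniform in $w$. Observe that
\[
 \hat a\pm u_j=a\pm(u_j\pm\xi),
\]
and that, for small $h$, the numbers $u_j\pm\xi$ lie between $h/2$ and a constant multiple of $h$. By termwise differentiation of~\eqref{eq:exp}, the first two derivatives of $W^\pm$ are $O(h^{-p-1})$ and $O(h^{-p-2})$ in this range.

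\smallskip
\emph{Prediction.} The vector computed in Step~1 differs from $W^\pm(u_j\pm\xi)$ because of the errors in the coefficients, the truncation of the series, and the shift $\xi$. The total difference is
\begin{equation}\label{eq:pred}
 O(\eta h^{-p})+O(h^{p+1/p})+O(\eta h^{-p-1})=o(h^p).
\end{equation}

\emph{Correction.} By the bound on~\eqref{eq:aux}, $1/r(t,\hat a\pm u_j)=o(h^{-p})$. For small $h$, the prediction error is thus at most $h^p$, and $h^p<r(t,\hat a\pm u_j)$. Property~\eqref{eq:ref} of $R$ applies to each of the eight calls in turn. As $(3/2)^8>21$, Step~2 ends with
\[
 w_j^\pm=W^\pm(u_j\pm\xi)+O(h^{21p}).
\]

\emph{Interpolation.} Taylor's formula gives
\[
 W^\pm(u_j\pm\xi)=W^\pm(u_j)\pm\xi\,(W^\pm)'(u_j)+O(\eta^2h^{-p-2}),
\]
and $\eta^2h^{-p-2}\le h^{21p}$. Define
\begin{equation}\label{eq:beta}
 \beta^\pm_\ell=b^\pm_\ell\pm\xi\,(1+\ell/p)\,b^\pm_{\ell+p},
\end{equation}
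which vanishes for $\ell<-2p^2$. Inserting~\eqref{eq:exp} and truncating yields
\[
 w_j^\pm=\sum_{\ell=-2p^2}^{21p^2}\beta^\pm_\ell\,u_j^{\ell/p}+O(h^{21p}).
\]
Subtracting the equations of Step~3 shows that $\sum_\ell j^\ell\,h^{\ell/p}(\hat\beta^\pm_\ell-\beta^\pm_\ell)=O(h^{21p})$ for every $j$. The matrix $(j^\ell)$ is invertible and does not depend on $h$. Hence $\hat\beta^\pm_\ell-\beta^\pm_\ell=O(h^{21p-\ell/p})$, and in particular
\begin{equation}\label{eq:fit}
 \hat\beta^\pm_\ell=\beta^\pm_\ell+O(h^{19p})=b^\pm_\ell+O(\eta)\qquad\text{for }|\ell|\le2p^2 .
\end{equation}

\emph{Newton step.} Let $\varphi^\pm_\ell$ be the first coordinate of $b^\pm_\ell$. By continuity of $\varphi(t,\cdot)$, one has $\varphi^\pm_\ell=0$ for $\ell<0$, and $\varphi_0^+=\varphi_0^-$. Let $\kappa$ be the least $\ell\ge1$ for which $\varphi^+_\ell$ or $\varphi^-_\ell$ is nonzero. It exists and is less than $p^2$, because the last function in~\eqref{eq:aux} is $o(u^{-p})$. Since $a$ is a minimizer, both $\varphi_\kappa^+$ and $\varphi_\kappa^-$ are nonnegative. Their sum $\sigma$ is therefore positive.

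By~\eqref{eq:fit}, $\gamma^+_\ell+\gamma^-_\ell$ is $O(\eta)=o(h)$ for $1\le\ell<\kappa$, and equals $\sigma+O(\eta)$ for $\ell=\kappa$. Thus $\hat\kappa=\kappa$ for small $h$. Next, $\varphi^+_{\kappa-p}=\varphi^-_{\kappa-p}$, since the two expansions agree at all indices below $\kappa$. Equations~\eqref{eq:beta} and~\eqref{eq:fit} then give
\[
 \gamma^+_{\kappa-p}-\gamma^-_{\kappa-p}=\frac\kappa p\,\sigma\xi+O(h^{19p}),
\]
and consequently, as $\eta^2=h^{24p}$,
\[
 \hat\xi=\frac{\sigma\xi+O(h^{19p})}{\sigma+O(\eta)}=\xi+O(h^{19p}).
\]

\emph{Output.} It follows that $\hat a-\hat\xi=a+O(h^{19p})$. For $|\ell|\le p^2$, equation~\eqref{eq:fit} also gives $\hat\xi\,\hat\beta^\pm_{\ell+p}=\xi\,b^\pm_{\ell+p}+O(h^{19p})$. With~\eqref{eq:beta}, this yields
\[
 \hat\beta^\pm_\ell\mp\hat\xi\,(1+\ell/p)\,\hat\beta^\pm_{\ell+p}=b^\pm_\ell+O(h^{19p}).
\]
The output is within $O(h^{19p})$ of $W^\uparrow(t)$. For small $h$, this is at most $h^{18p}=\eta^{3/2}$, as required.
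\end{proof}

The estimates above are made for one value of $t$ at a time. The control in $t$ needed for the next lifting comes for free, because the new radius is again subanalytic.

\subsection{Local convergence}

\begin{proposition}\label{prop:local}
Let Assumption~\ref{asm} hold with the box $B$. There are a type $\mathbf p$, a vector $w^*$ and a number $\bar\eta\in(0,1)$ with the following property. If $\|w-w^*\|\le\eta<\bar\eta$, then the map $R^*$ and the candidate $\hat x=\pi\tilde x(w,\eta)$ built from $B$ and $\mathbf p$ satisfy
\[
 \|R^*(w,\eta)-w^*\|\le\eta^{3/2},\qquad c(\hat x)<0,\qquad f(\hat x)<f^*+\eta^{1/(12p_0)} .
\]
A single type serves all the problems of a subanalytic family.
\end{proposition}

\begin{proof}
The function $F$ is continuous and subanalytic on $\R^{n+1}$. For $0\le i\le n$, let
\[
 v_i(y,x_1,\dots,x_i)=\min_{x_{i+1},\dots,x_n}F(y,x).
\]
If a coordinate of $x$ lies outside its interval in $B$, projecting it onto that interval leaves $\pi x$ unchanged and strictly decreases $F$. The minimum is therefore attained, and only at points whose free coordinates lie in the intervals of $B$. It follows that $v_i$ is continuous and subanalytic. For $i\ge1$, its minimizers with respect to $x_i$ form a nonempty compact set, and the minimal value is $v_{i-1}$.

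The first claim is that $p_n,\dots,p_1$ can be chosen so that each $R_i$ refines a map $W_i$ whose first $n+1$ coordinates are $(v_i,z_i)$, where
\[
 z_i\in\R^n\ \text{ begins with } x_1,\dots,x_i\qquad\text{and}\qquad F(y,z_i)=v_i .
\]
This is clear for $i=n$, with $W_n=(F(y,x),x)$. Assume it for some $i\ge1$, and apply Lemma~\ref{lem:lift} with $t=(y,x_1,\dots,x_{i-1})$. This provides $p_i$ such that $R_{i-1}$ refines $W_{i-1}:=W_i^\uparrow$. The first $n+1$ coordinates of $W_i(t,a(t)+u)$ are bounded as $u\searrow0$. Their expansions thus contain no negative power, and they converge to the first $n+1$ coordinates of $b_0^+(t)$, which are those of $W_{i-1}(t)$. By continuity of $v_i$ and $F$, the limit has the required form $(v_{i-1},z_{i-1})$. The claim follows.

Now $v_0(y)=\min_{x\in B}\max\{f(x)-y,c(x)\}$, and $f^*$ is finite by Assumption~\ref{asm}. If $y<f^*$, every $x\in B$ has $c(x)>0$ or $f(x)>y$, so that $v_0(y)>0$. If $y>f^*$, Assumption~\ref{asm} gives $v_0(y)<0$. Hence $f^*$ is the only minimizer of the continuous function $|v_0|$. The map $\tilde R$ refines $(|v_0|,W_0)$. By Lemma~\ref{lem:lift}, with $T$ reduced to a point, $R^*$ refines a vector $w^*$ whenever $p_0$ is a multiple of a certain integer. This proves the first inequality.

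For $u>0$, let $\varrho(u)$ be the largest number in $(0,1]$ such that
\[
 \|x-z_0(f^*+u)\|<\varrho(u)\quad\Longrightarrow\quad F(f^*+u,x)<0 .
\]
It exists because $v_0(f^*+u)<0$ and $F$ is continuous, and it is subanalytic in $u$. By Lemma~\ref{lem:puiseux}, $p_0$ can be chosen so that, in addition, $1/\varrho(u)=o(u^{-p_0})$. The vector $w^*$ contains the coefficients of the expansion of $z_0(f^*+u)$ up to the power $u^{p_0}$. With $h=\eta^{1/(12p_0)}$, the first two terms of~\eqref{eq:pred} give
\[
 \|\tilde x(w,\eta)-z_0(f^*+h)\|=o(h^{p_0}),
\]
which is less than $\varrho(h)$ for small $\eta$. Then $F(f^*+h,\tilde x(w,\eta))<0$, and~\eqref{eq:F} yields $c(\hat x)<0$ and $f(\hat x)<f^*+h$.

For a subanalytic family, include $\lambda$ in the parameter $t$ throughout. All the functions above are subanalytic jointly with $\lambda$, and Lemmas~\ref{lem:puiseux} and~\ref{lem:lift} require no continuity in $t$. They give integers $p_n,\dots,p_0$ that do not depend on $\lambda$. The resulting maps use $\lambda$ only through evaluations of $f_\lambda$ and $c_\lambda$, so they are those of Section~\ref{sec:elim}.
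\end{proof}

\subsection{Global convergence rate}

\begin{theorem}\label{th:main}
Let Assumption~\ref{asm} hold, and let evaluations and arithmetic be exact. There are constants $C_1$ and $C_2$ such that, for every $\eps\in(0,\frac13)$, the incumbents $x^k\in\Omega$ of \adsfp{} satisfy
\[
 f(x^k)-f^*\le\eps\qquad\text{for all}\quad k\ge C_1\log\log(1/\eps)+C_2 .
\]
In particular, the accuracy $\eps$ is reached in $O(\log\log(1/\eps))$ evaluations, poll points included. The constant $C_1$ can be taken to be the same for all the problems of a subanalytic family.
\end{theorem}

\begin{proof}
For every $\eps>0$, the set $\{x\in B: c(x)<0,\ f(x)<f^*+\eps\}$ is nonempty and relatively open in $B$. It contains a rational point, which track $0$ eventually evaluates. Therefore
\begin{equation}\label{eq:dense}
 \fb\to f^* .
\end{equation}

Let $\mathbf p$, $w^*$ and $\bar\eta$ be given by Proposition~\ref{prop:local}, and let $\nu$ be the number of the track of type $\mathbf p$. Choose a rational $\eta_0\in(0,\bar\eta)$ with $\eta_0^{1/(12p_0)}\le\frac12$, and a rational vector $w_0$ with $\|w_0-w^*\|\le\eta_0$. Suppose that the track reaches the seed $(B,w_0,\eta_0)$. By induction, its $i$-th candidate is computed with $\|w-w^*\|\le\eta=\eta_0^{(3/2)^i}$. This candidate is feasible, and its value is less than $f^*+2^{-(3/2)^i}$. At every test, $L\le f^*\le\fb$, so the seed is never abandoned.

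Track $\nu$ therefore changes seeds finitely many times. From some iteration $k_0$ on, it keeps a single seed, which may be an earlier one. Let $f_i$ be the value of $\fb$ at the test with index $i$ for this last seed. Since no test fails,
\[
 f_i-2^{-(3/2)^i}\le f_j\qquad\text{for all } j\ge i .
\]
Letting $j\to\infty$ and using~\eqref{eq:dense} gives $f_i-f^*\le2^{-(3/2)^i}$.

Each pass through Steps~2--4 of Algorithm~\ref{alg:track} requests $N_{\mathbf p}+1$ evaluations, and takes at most $K=2^{\nu+1}(N_{\mathbf p}+1)$ iterations. By~\eqref{eq:best},
\begin{equation}\label{eq:rate}
 f(x^k)-f^*\le2^{-(3/2)^i}\qquad\text{for all } k>k_0+(i+1)K .
\end{equation}
The right-hand side is at most $\eps$ once $i\ge\log(\log_2(1/\eps))/\log(3/2)$. The result follows with $C_1=K/\log(3/2)$, which depends only on the type.
\end{proof}

The same rate holds for the distance to the solutions, in contrast with Proposition~\ref{prop:linear}(i).

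\begin{corollary}
In the setting of Theorem~\ref{th:main}, assume also that $\Omega\subseteq B$, and let $X^*$ be the set of global minimizers. There is $\omega>1$ such that $\operatorname{dist}(x^k,X^*)\le\exp(-\omega^k)$ for all large $k$.
\end{corollary}

\begin{proof}
The functions $f-f^*$ and $\operatorname{dist}(\cdot,X^*)$ are continuous and subanalytic on the compact subanalytic set $\Omega$, and they have the same zeros. The \L ojasiewicz inequality~\cite[Theorem~6.4]{BiMi} gives $C,\theta>0$ such that $\operatorname{dist}(x,X^*)\le C(f(x)-f^*)^\theta$ on $\Omega$. By~\eqref{eq:rate}, any $\omega\in(1,(3/2)^{1/K})$ is suitable.
\end{proof}

\section{Lower bounds}\label{sec:lower}

This section concerns arbitrary deterministic methods, which choose each trial point as a function of the previous outputs. It shows that the rate of Theorem~\ref{th:main} cannot be improved, and that neither continuity nor subanalyticity can be dropped.

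\subsection{Yes/no constraints}

An active constraint that reports only feasibility gives one bit per evaluation.

\begin{proposition}
For $a\in(0,1)$, let $f(x)=x$ and $c(x)=-1$ on $[a,1]$, with $f=c=\infty$ elsewhere. For every deterministic method and almost every $a$, the $N$-th trial point satisfies $f_\Omega-f^*\ge3^{-N}$ for all large $N$.
\end{proposition}

\begin{proof}
As $a$ varies, the $N$-th trial point takes at most $2^{N-1}$ values. The numbers $a$ within $3^{-N}$ of one of them form a set of measure at most $(2/3)^N$. The Borel--Cantelli lemma concludes the proof.
\end{proof}

\subsection{Analytic functions and logarithmic singularities}

Consider the problems with $c=-1$ and $f(x)=\varphi(x_1)$ on $\Omega=[-1,1]^n$, and $f=c=\infty$ elsewhere. Part~(i) of the next theorem is an adversary argument of the kind used for root finding by Brent, Winograd and Wolfe~\cite{BrWiWo}. Part~(ii) involves functions of the form
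\begin{equation}\label{eq:log}
 \varphi(a)=0,\qquad\varphi(a\pm u)=u\,g^\pm(\mu(u)),\qquad\mu(u)=\frac1{3-\log u}\in(0,\tfrac12)\quad\text{for } 0<u\le2,
\end{equation}
where $a\in(-1,1)$, and where $g^\pm$ are holomorphic on the open unit disk, real on the real axis, and satisfy $|g^\pm-1|\le\frac12$. Such a function is Lipschitz, since its derivative in $u$ is $g^\pm(\mu)+\mu^2(g^\pm)'(\mu)$. It has a sharp minimum at $a$, and it is definable in the o-minimal structure $\R_{\mathrm{an},\exp}$~\cite{DrMi}.

\begin{theorem}\label{th:lower}
Consider any deterministic method.
\begin{enumerate}
\item[(i)] There is a function $\varphi$, analytic near $[-1,1]$ and strongly convex on it, for which the $N$-th trial point satisfies $f_\Omega-f^*\ge\frac14\,2^{-8\cdot3^N}$ for every $N\ge1$.
\item[(ii)] There is a function $\varphi$ of the form~\eqref{eq:log} for which the $N$-th trial point satisfies $f_\Omega-f^*\ge\frac12\exp(-20N^3)$ for every $N\ge1$.
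\end{enumerate}
\end{theorem}

The problem in~(i) satisfies Assumption~\ref{asm}, so the order $\log\log(1/\eps)$ is optimal. The problem in~(ii) requires a number of evaluations of order at least $(\log(1/\eps))^{1/3}$.

\begin{proof}
Let $d_N=2^{-4\cdot3^N}$ in case~(i) and $d_N=\exp(-20N^3)$ in case~(ii). In both cases, $4\sum_{j>N}d_j\le d_N$. Functions $\varphi_N$ with minimizers $a_N$ are built by induction, starting from $a_0=0$. Let $s_N$ be the first coordinate of the $N$-th trial point of the method applied to $\varphi_{N-1}$, with $s_N=1$ if this point is infeasible. If $|s_N-a_{N-1}|\ge2d_N$, nothing is changed. Otherwise, set $a_N=a_{N-1}+4d_N$, and choose $\varphi_N$ as described below, with minimizer $a_N$ and
\begin{equation}\label{eq:keep}
 \varphi_N(s_i)=\varphi_{N-1}(s_i)\qquad\text{for } i<N .
\end{equation}
In either event, $|s_N-a_N|\ge2d_N$. Thus $s_i$ lies on the same side of all the $a_N$ with $N\ge i$, at distance at least $d_i$ from them and from their limit $a$. The functions $\varphi_N$ will converge to a function $\varphi$ with minimizer $a$. By~\eqref{eq:keep}, the method applied to $\varphi$ generates the same trial points, and $|s_N-a|\ge d_N$ for every $N$.

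\smallskip
(i) Start from $\varphi_0(s)=s^2/2$. Each $\varphi_N$ will be a real polynomial with $|\varphi_N-\varphi_0|\le\frac14$ on the complex disk of radius $2$. Cauchy's estimate then gives $\frac12\le\varphi_N''\le\frac32$ on $[-1,1]$. When a change is needed, set
\[
 \varphi_N(s)=\varphi_{N-1}(s)-\varphi_{N-1}'(a_N)\,(s-a_N)\prod_{i<N}\frac{s-s_i}{a_N-s_i}.
\]
Then $\varphi_N'(a_N)=0$ and~\eqref{eq:keep} holds. Since $|\varphi_{N-1}'(a_N)|\le6d_N$, the change is bounded on the disk by
\[
 6\,d_N\,3^N\prod_{i<N}d_i^{-1}=\tfrac{6}{64}\,3^N4^{-3^N}\le2^{-N-2}.
\]
These bounds sum to at most $\frac14$. The limit $\varphi$ is therefore analytic, with $\varphi'(a)=0$ and $\varphi''\ge\frac12$ on $[-1,1]$. Hence $\varphi(s_N)-\varphi(a)\ge d_N^2/4$.

\smallskip
(ii) Each $\varphi_N$ has the form~\eqref{eq:log}, with center $a_N$ and real polynomials $g_N^\pm$, starting from $g_0^\pm=1$. For $N=1$, only the center may move. Suppose that a change is needed at some $N\ge2$, fix a sign, and write $g=g^\pm_{N-1}$. Define
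\[
 \chi(z)=\pm4d_N\,e^{1/z-3},\qquad
 \zeta(z)=\frac z{1-z\log(1+\chi(z))},\qquad
 E(z)=(1+\chi(z))\,g(\zeta(z))-g(z).
\]
Consider a point $s_i=a_N\pm u$ with $i<N$ and $u>0$, and let $z_i=\mu(u)$. Its distance to $a_{N-1}$ is $u(1+\chi(z_i))$, and $\mu$ maps this distance to $\zeta(z_i)$. Condition~\eqref{eq:keep} thus holds on this side if $g_N^\pm=g+P$, where $P$ is the polynomial of least degree that interpolates $E$ at the distinct nodes $z_i$. If there is no node, take $P=0$.

To bound $P$, let $\Lambda=3+\log(1/d_{N-1})\le20N^3$. The nodes lie in $I=[1/\Lambda,\frac12]$. If a complex number $z$ is within $1/(2\Lambda^2)$ of some $z_0\in I$, then $|z|\le0.6$ and $|1/z-1/z_0|\le1$. For such $z$,
\[
 |\chi(z)|\le4e\,d_N/d_{N-1}\le11\,e^{-20N^2},\qquad|\zeta(z)-z|\le|\chi(z)|,\qquad|\zeta(z)|\le\tfrac34 .
\]
On the disk of radius $\frac34$, one has $|g|\le\frac32$ and $|g'|\le2$. Hence $|E(z)|\le44\,e^{-20N^2}$. A divided difference of order $j$ of $E$ on $I$ equals $E^{(j)}/j!$ at some point of $I$. By Cauchy's estimate, its modulus is at most $44\,e^{-20N^2}(2\Lambda^2)^j$. Since $|z-z_i|\le\frac32$ on the unit disk, Newton's form of $P$ gives
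\[
 \sup_{|z|\le1}|P(z)|\le44\,e^{-20N^2}\sum_{j=0}^{N-2}(3\Lambda^2)^j\le44\,e^{-20N^2}(1200N^6)^N\le2^{-N-1}.
\]
The last inequality holds because $\log88+N\log2400+6N\log N\le20N^2$. These bounds sum to at most $\frac12$. Thus $|g_N^\pm-1|\le\frac12$ is maintained, and the $g^\pm_N$ converge uniformly on the disk. The limit $\varphi$ has the form~\eqref{eq:log}, and $\varphi(s_N)-\varphi(a)\ge d_N/2$.
\end{proof}

\section{Discussion}

This work determines the best dependence on the accuracy that a deterministic method can achieve on problems satisfying Assumption~\ref{asm}: of the order of $\log\log(1/\eps)$ exact evaluations are necessary and sufficient. Within this class, nonsmoothness and degeneracy affect only the constants. The rate comes entirely from the search step. What \ads{} contributes is an acceptance rule that lets such a search act, which a mesh or a sufficient decrease condition does not allow under the standard updates.

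\adsfp{} is a theoretical construction, and no computational results are reported. The constant $C_1$ obtained here is at least exponential in $n$. The constant $C_2$ includes the time needed to locate a global minimizer and to reach a good seed, and no bound on it is given. The algorithm also has no test certifying that a given accuracy has been reached.

Three questions remain open. The first is whether fractional power models, fitted along a few well-chosen curves, can improve the search step of practical solvers. The second is how small $C_1$ can be made in terms of $n$ and of the exponents of the problem. The third is whether Theorem~\ref{th:main} extends to all polynomially bounded o-minimal structures, where Lemma~\ref{lem:puiseux} may fail but the functions~\eqref{eq:log} with nonconstant $g^\pm$ are excluded.

\begin{thebibliography}{99}
\small

\bibitem{ADS} C.~Audet, T.~Denorme, Y.~Diouane, S.~Le~Digabel, and C.~Tribes. Adaptive direct search for blackbox optimization. arXiv:2507.23054, 2025.

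\bibitem{ADSPB} C.~Audet, T.~Denorme, Y.~Diouane, S.~Le~Digabel, and C.~Tribes. Adaptive direct search algorithms with relaxable and quantifiable constraints. arXiv:2607.05183, 2026.

\bibitem{AuDe} C.~Audet and J.E.~Dennis, Jr. Mesh adaptive direct search algorithms for constrained optimization. \emph{SIAM J. Optim.}, 17:188--217, 2006.

\bibitem{BiMi} E.~Bierstone and P.D.~Milman. Semianalytic and subanalytic sets. \emph{Publ. Math. IH\'ES}, 67:5--42, 1988.

\bibitem{BoDaLe} J.~Bolte, A.~Daniilidis, and A.~Lewis. Tame functions are semismooth. \emph{Math. Program.}, 117:5--19, 2009.

\bibitem{BrWiWo} R.~Brent, S.~Winograd, and P.~Wolfe. Optimal iterative processes for root-finding. \emph{Numer. Math.}, 20:327--341, 1973.

\bibitem{ChDa} V.~Charisopoulos and D.~Davis. A superlinearly convergent subgradient method for sharp semismooth problems. arXiv:2201.04611, 2022.

\bibitem{DoVi} M.~Dodangeh and L.N.~Vicente. Worst case complexity of direct search under convexity. \emph{Math. Program.}, 155:307--332, 2016.

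\bibitem{DoGr} N.~Doikov and G.N.~Grapiglia. First and zeroth-order implementations of the regularized Newton method with lazy approximated Hessians. arXiv:2309.02412, 2023.

\bibitem{DrMi} L.~van den Dries and C.~Miller. Geometric categories and o-minimal structures. \emph{Duke Math. J.}, 84:497--540, 1996.

\bibitem{GeUl} B.~Gebken and M.~Ulbrich. Superlinear convergence in nonsmooth optimization via higher-order cutting-plane models. arXiv:2603.23236, 2026.

\bibitem{Go} E.M.~Gold. Language identification in the limit. \emph{Information and Control}, 10:447--474, 1967.

\bibitem{HaPlSa} W.~Hare, C.~Planiden, and C.~Sagastiz\'abal. A derivative-free $\mathcal{VU}$-algorithm for convex finite-max problems. arXiv:1903.11184, 2019.

\bibitem{KoLeTo} T.G.~Kolda, R.M.~Lewis, and V.~Torczon. Optimization by direct search: New perspectives on some classical and modern methods. \emph{SIAM Rev.}, 45:385--482, 2003.

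\bibitem{Le} L.A.~Levin. Universal sequential search problems. \emph{Problems of Information Transmission}, 9:265--266, 1973.

\bibitem{LeWy} A.~Lewis and C.~Wylie. A simple Newton method for local nonsmooth optimization. arXiv:1907.11742, 2019.

\bibitem{LiRo} J.-M.~Lion and J.-P.~Rolin. Th\'eor\`eme de pr\'eparation pour les fonctions logarithmico-exponentielles. \emph{Ann. Inst. Fourier}, 47:859--884, 1997.

\bibitem{Mi} R.~Mifflin. A superlinearly convergent algorithm for minimization without evaluating derivatives. \emph{Math. Program.}, 9:100--117, 1975.

\bibitem{MiSa} R.~Mifflin and C.~Sagastiz\'abal. A $\mathcal{VU}$-algorithm for convex minimization. \emph{Math. Program.}, 104:583--608, 2005.

\bibitem{MoSoWa} A.P.~Morgan, A.J.~Sommese, and C.W.~Wampler. A power series method for computing singular solutions to nonlinear analytic systems. \emph{Numer. Math.}, 63:391--409, 1992.

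\bibitem{Pa} A.~Parusi\'nski. Lipschitz stratification of subanalytic sets. \emph{Ann. Sci. \'Ecole Norm. Sup.}, 27:661--696, 1994.

\bibitem{SaSo} C.~Sagastiz\'abal and M.~Solodov. An infeasible bundle method for nonsmooth convex constrained optimization without a penalty function or a filter. \emph{SIAM J. Optim.}, 16:146--169, 2005.

\bibitem{StSe} R.G.~Strongin and Ya.D.~Sergeyev. \emph{Global Optimization with Non-Convex Constraints: Sequential and Parallel Algorithms}. Kluwer, Dordrecht, 2000.

\end{thebibliography}

\end{document}
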